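# Inquiry via Theory Revision: A Short Proof of Martin and Osherson's Universality Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Can one fixed policy for repairing theories do the work of many clever scientists? For a broad class of problems, Martin and Osherson answer that it can [10, Theorem (21)]. Suppose that the observable formulas of a countable first-order language are closed under negation. Then there is a set $X$ of formulas, consistent with every consistent background theory $T$, and a rational ("definite maxichoice") revision function, with the following property. Revising $T\cup X$ in the light of data solves every solvable problem that asks which of finitely many sentences, exclusive and exhaustive given $T$, is true.

Two explanations of this fact come to mind.

(a) Solvable problems have a special logical form, and $X$ can be fitted to it.

(b) Revision can imitate whichever scientists happen to succeed.

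The argument in [10] follows (a), and rests on a syntactic characterization of solvability from a companion essay. Here we follow (b), which makes the characterization unnecessary. Up to logical equivalence, our $X$ is just the set of Henkin's witness axioms. If the data never refute $T\cup X$, then together with it they imply the right answer. If they do refute it, then revision has enough freedom to imitate successful scientists.

The resulting proof covers the whole theorem, and also its extension to closed starting theories [10, Theorem (34)]. From logic it takes only compactness, the Löwenheim–Skolem theorem, and the Tarski–Vaught test. The axiom of choice is used in defining the revision function.

Sections 2 and 3 supply the definitions. Section 4 states the results and relates the argument to earlier work. The proofs occupy Section 5.

## 2. Theory revision

Fix a countable first-order language with identity and denumerably many variables. Its formulas make up $\mathcal L_{form}$ and its sentences $\mathcal L_{sen}$. Structures are countable; by Löwenheim–Skolem, this does not affect consistency or implication. A set of formulas is *consistent* if some structure and assignment satisfy it, and implication is likewise understood in terms of structures and assignments. We write $Cn(B)$ for the set of formulas implied by $B$, and $MOD(B)$ for the class of structures in which some assignment satisfies $B$.

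Fix also a nonempty set $\mathbf{Obs}\subseteq\mathcal L_{form}$ of *observable* formulas. It is *closed under negation* if the negation of each member is equivalent to some member. The set of terms of a sequence $\sigma$ is $content(\sigma)$. For finite $\sigma$, their conjunction is $\bigwedge\sigma$. The consistent finite sequences over $\mathbf{Obs}$ form the set $SEQ$. The following concepts come from [10].

**(1) DEFINITION:** Given $B\subseteq\mathcal L_{form}$ and $\sigma\in SEQ$, call $\varphi\in B$ *innocent* if every subset of $B$ that is consistent with $content(\sigma)$ remains so when $\varphi$ is added. A *revision function* $\dotplus$ assigns to each such pair a consistent set $B\dotplus\sigma\subseteq B\cup content(\sigma)$ that includes $content(\sigma)$ and the innocent formulas.

(a) It is *maxichoice* if $B\dotplus\sigma$ is always a maximal consistent subset of $B\cup content(\sigma)$.

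(b) It is *definite* if there is one strict total order $\prec$ on all sets of formulas such that $B\dotplus\sigma$ is always $\prec$-least among the consistent subsets of $B\cup content(\sigma)$ that include $content(\sigma)$ and the innocent formulas.

## 3. Inquiry via revision

Nature picks a structure, names its elements with variables, and reports the observable facts in any order.

**(2) DEFINITION:** An assignment $h$ to a structure $\mathcal S$ is *full* if it maps the variables onto the domain of $\mathcal S$. For full $h$, an *environment for $\mathcal S$ and $h$* is an infinite sequence $e$ with
$$content(e)=\{\beta\in\mathbf{Obs}\mid\mathcal S\models\beta[h]\}.$$
We also say that $e$ is *for* $\mathcal S$. Its initial segment of length $k$ is $e[k]$.

**(3) DEFINITION:** Let $T\subseteq\mathcal L_{sen}$ and sentences $\theta_0\ldots\theta_n$ be such that the classes $P_i=MOD(T\cup\{\theta_i\})$ partition $MOD(T)$. This partition is the *problem* $(T,\{\theta_0\ldots\theta_n\})$. A *scientist* is a partial map $\Psi$ from $SEQ$ to classes of structures. It *solves* the problem if, for every $i$ and every environment $e$ for a member of $P_i$, we have $\emptyset\ne\Psi(e[k])\subseteq P_i$ for cofinitely many $k$. The problem is *solvable* if some scientist solves it.

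A starting theory $B$ and a revision function $\dotplus$ determine the scientist that maps $\sigma$ to $MOD(B\dotplus\sigma)$. It is denoted $\lambda\sigma\,.\,B\dotplus\sigma$.

We shall need just one consequence of solvability, namely, verifiability in the limit (compare [6]).

**(4) DEFINITION:** A sentence $\theta$ is *verifiable over* $T\subseteq\mathcal L_{sen}$ if there is $Y\subseteq SEQ$, called a *test* for $\theta$, such that for every model $\mathcal S$ of $T$ and every environment $e$ for $\mathcal S$,
$$\mathcal S\models\theta\quad\text{iff}\quad e[k]\in Y\text{ for cofinitely many }k.$$

If $\Psi$ solves $(T,\{\theta_0\ldots\theta_n\})$, then each $\theta_i$ is verifiable over $T$. Indeed, since the $P_i$ partition $MOD(T)$, the set $\{\sigma\mid\emptyset\ne\Psi(\sigma)\subseteq P_i\}$ is a test.

## 4. Theories as parameters

### 4.1. The universality theorem

Here is the result to be proved, Theorem (21) of [10].

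**(5) THEOREM:** Let $\mathbf{Obs}$ be closed under negation. Then one can choose $X\subseteq\mathcal L_{form}$ and a definite maxichoice revision function $\dotplus$ so that, for every consistent $T\subseteq\mathcal L_{sen}$:

(a) $T\cup X$ is consistent;

(b) each solvable problem of the form $(T,\{\theta_0\ldots\theta_n\})$ is solved by $\lambda\sigma\,.\,(T\cup X)\dotplus\sigma$.

The proof is in Section 5.1. Section 5.2 derives the following version for closed starting theories, which is Theorem (34) of [10].

**(6) COROLLARY:** Under the same hypothesis, and with the $X$ and $\dotplus$ constructed below, (5)b remains true when $T\cup X$ is replaced by any $B$ with $T\cup X\subseteq B\subseteq Cn(T\cup X)$.

### 4.2. Remarks on earlier work

Universal scientists for first-order problems go back to Osherson, Stob and Weinstein [12]. The revision-based paradigm is developed in [8, 9, 10]. Baltag, Gierasimczuk and Smets [2] prove a related universality theorem for conditioning on abstract spaces, with a plausibility order adapted to the problem. Theorem (5) demands one supplement and one order for all background theories.

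The argument for (5) in [10, Section 8.8] begins from the theorem that, in a solvable problem, each $\theta_i$ is equivalent over $T$ to the existential closure of a "refutable" formula. It builds $X$ from enumerations of pairs of refutable formulas and of tuples of variables, and then appeals to closure properties of refutability. We need none of this. Nor do we use locking sequences, the customary route to such characterizations. The only use of scientists' behavior, beyond Definition (4), is the few lines of Lemma (9).

Our ingredients have familiar sources. The witness axioms are Henkin's [5], and the supplement in [10] may itself be read as a special family of witness axioms. Disjunctions give maxichoice revision great freedom once a theory is refuted, as Alchourrón and Makinson observed [1]. A related device codes a single scientist into a starting theory in [10, Section 8.2]. Lemma (9) is a form of the fact that hypotheses verifiable in the limit are countable unions of closed sets [6], and we exploit it by Gold's method of enumeration [4]. Lemma (11) adapts the prioritized revision of [10, Section 8.1]; see also Nebel [11]. What we add is the way these pieces combine to bypass the characterization of solvability. The price is that our order is obtained by choosing tests and enumerations, rather than described syntactically.

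### 4.3. Why the priorities consult the background theory

Our single order first compares the sentences in two sets, and these sentences determine what is compared next. The construction in [10] instead runs through an arbitrary fixed enumeration of its supplement, and this appears to leave a gap. The following example is not needed for our proof.

Take $T=\emptyset$ and unary predicates $P,Q$, with the atomic formulas and their negations observable. The pair $\forall y(Qx\wedge Py)$, $x\ne x$ contributes to the supplement of [10] a formula equivalent to
$$(\exists xQx\wedge\forall yPy)\to Qu$$
for some variable $u$. This formula is consistent with all finite data, so it is always retained if it heads the enumeration. Once the data include $\neg Qu$ and some $Qv$, the revised theory implies $\neg\forall yPy$ forever, even if $\forall yPy$ is true. Yet $(\emptyset,\{\forall yPy,\neg\forall yPy\})$ is solvable. The step affected is the one after (71) in [10], where false formulas of higher priority are taken to have dropped out. Our construction secures the corresponding step in (14) below.

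## 5. Proofs

### 5.1. Proof of Theorem (5)

Assume throughout that $\mathbf{Obs}$ is closed under negation.

#### 5.1.1. Definition of $X$

List as $\exists x_0\varphi_0,\exists x_1\varphi_1,\ldots$ all formulas $\exists x\varphi$ with $x$ free in $\varphi$. Choose distinct variables $w_0,w_1,\ldots$ such that $w_n$ does not occur in $\varphi_0\ldots\varphi_n$. Let $H$ consist of the witness axioms
$$\eta_n:\quad\exists x_n\varphi_n\to\varphi_n(w_n/x_n).$$
For $A\subseteq\mathcal L_{form}$, put
$$A^*=\{\eta\vee\alpha\mid\eta\in H,\ \alpha\in A\},\qquad\text{and set}\qquad X=(\mathcal L_{form})^*.$$
Some member of $A^*$ fails exactly when some member of $H$ and some member of $A$ both fail. Hence:

**(7)** A structure and assignment satisfy $A^*$ iff they satisfy $H$ or they satisfy $A$.

In particular, $X$ is equivalent to $H$. Also, $X$ contains no sentence, because $w_n$ is free in $\eta_n$.

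#### 5.1.2. Proof of (5)a

Clause (5)a is immediate from the first part of the following standard lemma. The second part will serve for (5)b.

**(8) LEMMA:**

(a) In every structure, some assignment satisfies $H$.

(b) Every consistent set of formulas that includes $H$ is satisfied in some structure by a full assignment.

*Proof:* (a) Start with any assignment. For $n=0,1,\ldots$ in turn, reset the value of $w_n$ to a witness for $\exists x_n\varphi_n$, if there is one. This makes $\eta_n$ true, and no variable of $\eta_n$ is reset later.

(b) Let $\mathcal M$ and $g$ satisfy the set, and let $D$ be the range of $g$. Consider any condition on one element, first-order definable with parameters from $D$, that some element of $\mathcal M$ meets. The parameters are values of variables, so the condition is expressed under $g$ by some $\varphi_n$, with $x_n$ standing for the element. Since $\eta_n$ holds, $g(w_n)\in D$ meets the condition. The Tarski–Vaught test [13; 7, Section 2.3] states that a nonempty subset containing a witness for every such condition is the domain of an elementary substructure. In that substructure $g$ is full, and it satisfies the same formulas as in $\mathcal M$. ∎

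#### 5.1.3. Definition of $\dotplus$

First we turn tests into sets of formulas, called *forecasts*. A forecast says: "$\theta$ is true, and its test accepts the data from stage $m$ onward."

**(9) LEMMA:** For each $U\subseteq\mathcal L_{sen}$ there is a nonempty countable family of sets of formulas, the *$U$-forecasts*, such that the following hold whenever $\mathcal S\models U$ and $e$ is an environment for $\mathcal S$ and $h$.

(a) Each sentence that is true in $\mathcal S$ and verifiable over $U$ belongs to a $U$-forecast satisfied by $\mathcal S,h$.

(b) Each $U$-forecast that is consistent with $content(e)$ is satisfied by $\mathcal S,h$.

*Proof:* List $\mathbf{Obs}$ as $\beta_0,\beta_1,\ldots$, repetitions allowed, and choose $\bar\beta_n\in\mathbf{Obs}$ equivalent to $\neg\beta_n$. Call a sequence *standard* if its term in each position $n$ is $\beta_n$ or $\bar\beta_n$. For each $\theta$ verifiable over $U$ (any valid sentence is an example), choose a test $Y_\theta$. The $U$-forecasts are the sets
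$$A_{\theta,m}=\{\theta\}\cup\{\neg\textstyle\bigwedge\tau\mid\tau\text{ is finite and standard, of length}>m,\text{ and }\tau\notin Y_\theta\}\qquad(m\in N).$$

Let $\mathcal S,h,e$ be as stated. Exactly one infinite standard sequence $c$ is satisfied by $\mathcal S,h$, and the finite standard sequences they satisfy are the initial segments of $c$. Moreover $content(c)=content(e)$, so $c$ is an environment for $\mathcal S$.

(a) If $\mathcal S\models\theta$, there is $m$ with $c[k]\in Y_\theta$ for all $k>m$. Then $\mathcal S,h$ satisfy $A_{\theta,m}$.

(b) If $A_{\theta,m}$ is consistent with $content(e)$, it contains no formula $\neg\bigwedge c[k]$. So $c[k]\in Y_\theta$ for all $k>m$. Hence $\mathcal S\models\theta$, and again $\mathcal S,h$ satisfy $A_{\theta,m}$. ∎

Next we list the forecasts. Call two sets of sentences *neighbors* if their symmetric difference is finite. This is an equivalence relation with countable classes. For each class, choose one enumeration $K_0,K_1,\ldots$, repetitions allowed, of all the sets
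$$U\cup A^*,\qquad\text{where $U$ belongs to the class and $A$ is a $U$-forecast.}$$
Call it *the list of* each member of the class. (Neighbors share a list so that the list will not change when sentences turn up among the data.) Fix also enumerations of $\mathcal L_{sen}$ and of $\mathcal L_{form}$.

**(10) DEFINITION:** Given $B\subseteq\mathcal L_{form}$ and $\sigma\in SEQ$, begin by holding $content(\sigma)$. To *try* a set of formulas is to adopt it, that is, add it to what is held, provided it is included in $B\cup content(\sigma)$ and is consistent with what is held. Make three passes.

(a) Try $\{\varphi\}$ for each sentence $\varphi$ in turn.

(b) Try in turn the members of the list of the set of sentences held after (a).

(c) Try $\{\varphi\}$ for each formula $\varphi$ in turn.

The set held at the end is $B\dotplus\sigma$.

**(11) LEMMA:** $\dotplus$ is a definite maxichoice revision function.

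*Proof:* Let $Z=B\dotplus\sigma$. By compactness $Z$ is consistent, and by the third pass it is a maximal consistent subset of $B\cup content(\sigma)$. Any innocent formula can be consistently added to $Z=(Z\cap B)\cup content(\sigma)$, and so belongs to $Z$. Only definiteness remains.

The *agenda* of a set $W$ of formulas is the sequence, of length $\omega+\omega+\omega$, consisting of the singletons of sentences, then the list of $W\cap\mathcal L_{sen}$, then the singletons of formulas. The *score* of $W$ is the corresponding binary sequence, with 1 at the items included in $W$. Its last third determines $W$. So we obtain a strict total order by putting $W\prec W'$ when the scores differ and $W$ has the 1 at the first difference.

Every sentence in $Z$ is already held after the first pass, since it lies in $B\cup content(\sigma)$ and is consistent with everything ever held. So the sets tried in building $Z$ form the agenda of $Z$.

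Now let $W\ne Z$ be consistent, with $content(\sigma)\subseteq W\subseteq B\cup content(\sigma)$, and consider the first place where their scores differ. The two agendas agree up to and including that place, for either it lies in the first third, or $W$ and $Z$ have the same sentences. Hence $W$ includes everything held on reaching that place. If $W$ also included the item there, that item would have been adopted, and both scores would show 1. So it is $Z$ that has the 1, and $Z\prec W$. ∎

#### 5.1.4. Proof of (5)b

Put $B=T\cup X$. We use only these facts about $B$:

**(12)** $X\subseteq B$; $\ B\cap\mathcal L_{sen}=T$; and $B$ is equivalent to $T\cup H$.

Let $\theta$ be verifiable over $T$, let $\mathcal S\models T\cup\{\theta\}$, and let $e$ be an environment for $\mathcal S$ and $h$. Write $E=content(e)$, $E_k=content(e[k])$, and $Z_k=B\dotplus e[k]$. Every $Z_k$ is consistent, and each $\theta_i$ of a solvable problem $(T,\{\theta_0\ldots\theta_n\})$ is verifiable over $T$. So it suffices to show:

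**(13)** $Z_k\models T\cup\{\theta\}$ for cofinitely many $k$.

*Case 1: $T\cup H\cup E$ is consistent.* Then $Z_k=B\cup E_k$ by maximality. By compactness, it is enough to show that $T\cup H\cup E\models\theta$. If not, Lemma (8)b yields a structure $\mathcal S'$ and a full assignment $h'$ satisfying $T\cup E\cup\{\neg\theta\}$. Because $\mathbf{Obs}$ is closed under negation, $E$ decides every observable formula. So $e$ is an environment for $\mathcal S'$ as well as for $\mathcal S$. Both are models of $T$, so by Definition (4) they agree on $\theta$, a contradiction.

*Case 2: $T\cup H\cup E$ is inconsistent.* Call a set *true* if $\mathcal S,h$ satisfy it. Since $T\cup E_k$ is true, it is exactly what is held after the first pass in building $Z_k$. Its sentences form a neighbor of $T$. So for every $k$, the second pass runs through the same list $K_0,K_1,\ldots$, that of $T$. We claim:

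**(14)** If $K_i$ is adopted for infinitely many $k$, then $K_i$ is true.

Write $K_i=U\cup A^*$, with $A$ a $U$-forecast. As $K_i$ is adopted at least once, $U$ consists of sentences from $B\cup E$, so $\mathcal S\models U$. By compactness, some structure and assignment satisfy $T\cup E\cup A^*$. They cannot satisfy $H$, so by (7) they satisfy $A$. Thus $A$ is consistent with $E$, and is true by Lemma (9)b. Hence $U\cup A^*$ is true, which proves (14).

By Lemma (9)a, $\theta$ belongs to a true $T$-forecast $A$. The set $T\cup A^*$ is true, is included in $B$, and equals $K_j$ for some $j$. Apply (14) to the finitely many $i<j$. For all large $k$, everything held when $K_j$ is tried is true, so $K_j$ is adopted and
$$T\cup E_k\cup A^*\subseteq Z_k.$$
By compactness, $T\cup E_k$ is also inconsistent with $H$ for all large $k$. Then (7) gives $Z_k\models A$. Since $\theta\in A$, this proves (13). ∎

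### 5.2. Proof of Corollary (6)

Let $T\cup X\subseteq B\subseteq Cn(T\cup X)$, and put $T'=B\cap\mathcal L_{sen}\supseteq T$. By Lemma (8)a, every model of $T$ satisfies $T\cup X$ under some assignment, and hence satisfies $T'$. So $T$ and $T'$ have the same models and give rise to the same problems. Condition (12) holds with $T'$ in place of $T$, so Section 5.1.4 applies to $B$. ∎

## References

[1] C. E. Alchourrón and D. Makinson. On the logic of theory change: Contraction functions and their associated revision functions. *Theoria*, 48:14–37, 1982.

[2] A. Baltag, N. Gierasimczuk, and S. Smets. On the solvability of inductive problems: A study in epistemic topology. In *Proceedings of TARK 2015*, 2016. arXiv:1606.07518.

[3] H. Enderton. *A Mathematical Introduction to Logic*. Academic Press, New York, 1972. (Background on compactness and the Löwenheim–Skolem theorem.)

[4] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

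[5] L. Henkin. The completeness of the first-order functional calculus. *Journal of Symbolic Logic*, 14:159–166, 1949.

[6] K. T. Kelly. *The Logic of Reliable Inquiry*. Oxford University Press, New York, 1996.

[7] D. Marker. *Model Theory: An Introduction*. Springer, New York, 2002.

[8] E. Martin and D. Osherson. Scientific discovery based on belief revision. *Journal of Symbolic Logic*, 62:1352–1370, 1997.

[9] E. Martin and D. Osherson. *Elements of Scientific Inquiry*. MIT Press, Cambridge MA, 1998.

[10] E. Martin and D. Osherson. Inductive inquiry via theory revision. Essay dated May 1, 2003.

[11] B. Nebel. Syntax-based approaches to belief revision. In P. Gärdenfors, editor, *Belief Revision*, pages 52–88. Cambridge University Press, Cambridge, 1992.

[12] D. Osherson, M. Stob, and S. Weinstein. A universal inductive inference machine. *Journal of Symbolic Logic*, 56:661–672, 1991.

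[13] A. Tarski and R. L. Vaught. Arithmetical extensions of relational systems. *Compositio Mathematica*, 13:81–102, 1957.
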